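# Heavy-ball momentum weakens implicit gradient regularization at a kink

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth losses, heavy-ball momentum multiplies the implicit gradient regularization of gradient descent by $\kappa=\frac{1+\beta}{1-\beta}$ at equal effective learning rate (Ghosh et al., 2023). That regularizer fades as the gradient vanishes. For the absolute loss it is a smooth function that stays positive at the minimizers, so we ask: *does momentum still amplify the regularizer when it acts for ever?* We show that momentum weakens it. For any smooth model fitted to one sample, the iterates follow the gradient flow of the same regularizer along the manifold of minimizers. Under a nondegeneracy condition, their speed is strictly below that of gradient descent for every $\beta>0$, and is $O(\kappa^{-1/3})$. As $\beta\to1$ it also exceeds every constant multiple of $1/\kappa$, the value that a period-two oscillation would give. Without the condition, about $\sqrt{3\kappa}$ explicit speeds coexist. Finally, for mini-batch training on any weakly convex loss, we bound the total amplification by the decrease of the loss.

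## 1 Introduction

A finite learning rate makes gradient descent (GD) behave as if the squared gradient norm had been added to the loss. This effect is called implicit gradient regularization (IGR). Ghosh et al. (2023) proved that the added term is $\kappa$ times larger for GD with heavy-ball momentum (GD+M), and used this to explain why momentum finds flatter minima. They also noted that the term loses its effect near a smooth minimizer.

A loss with a kink at its minimizers has no such limitation. The iterates keep crossing the kink, and the regularizer can carry them a distance of order one, however small the learning rate is. The stochastic theorem of Ghosh et al. suggests a way to study this. It holds for every fixed sequence of mini-batches, and the two sides of a kink can be viewed as two mini-batches. The difficulty is that the iterates now choose the batch order themselves. In this paper we analyze the orders they choose, and find that the effect of momentum is reversed.

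## 2 Related literature

IGR was identified by Barrett & Dherin (2021). Modified equations for momentum were derived by Kovachki & Stuart (2021) and Ghosh et al. (2023). Cattaneo & Shigida (2025) and Lyu et al. (2025) extended them to every order. Wang et al. (2024) showed that small-step SGD has the same limiting dynamics with and without momentum. All of these works assume a smooth loss.

The closest result to ours is that of Arora et al. (2022). They showed that GD on the square root of a loss reduces sharpness along the manifold of minimizers, which essentially covers the case $\beta=0$ of Theorem 4.1. Their iterates oscillate with period two, as at the edge of stability (Cohen et al., 2021). Longer heavy-ball cycles are known as obstacles to convergence (Lessard et al., 2016; Goujaud et al., 2023). We know of no earlier analysis of the drift that momentum produces along a kink.

Several tools come from elsewhere. The auxiliary variable $u_k$ and the energy estimate behind Theorem 5.1 are standard in convergence analysis (Defazio, 2020; Mai & Johansson, 2020). Rotations of the circle underlie related switching systems, such as sigma-delta quantizers (Güntürk & Thao, 2005) and the pinball map (Arnold & Zharnitsky, 2015). Lemma A.5 adapts a density argument for extensions of rotations that goes back to Veech (1975).

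## 3 Implicit gradient regularization when the gradient does not vanish

The heavy-ball iteration with gradients $g_k$ is
$$x^{k+1}=x^k-hg_k+\beta(x^k-x^{k-1}),\qquad 0\le\beta<1. \tag{1}$$
Put
$$\eta=\frac h{1-\beta},\qquad \kappa=\frac{1+\beta}{1-\beta},\qquad b=\frac{\beta}{1-\beta}=\frac{\kappa-1}2 .$$
We compare different momenta at the same effective learning rate $\eta$. For a smooth loss $E$, after an initial transient, $x^k$ follows at time $\eta k$ the gradient flow of
$$E+\frac{\kappa\eta}4\|\nabla E\|^2 \tag{2}$$
(Ghosh et al., 2023, Theorem 4.1).

Now take $E=|\varphi|$, where $\varphi\in C^4(\mathbb R^p)$ is the residual of a model on one sample. Then $g_k=\sigma_k\nabla\varphi(x^k)$, where $\sigma_k=\pm1$ is the sign of $\varphi(x^k)$. Either sign is allowed when $\varphi(x^k)=0$. The regular minimizers form the hypersurface $M=\{\varphi=0,\ \nabla\varphi\ne0\}$. On it, define
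$$a=\|\nabla\varphi\|,\qquad N=\nabla\varphi/a,\qquad c=N^\top\nabla^2\varphi\,N .$$

The regularizer $\|\nabla E\|^2=\|\nabla\varphi\|^2$ is smooth across $M$. Let $\zeta$ be its gradient flow within $M$:
$$\zeta'(s)=-\tfrac14\nabla_M\,a^2(\zeta(s)),\qquad \zeta(0)=z_0 .$$
Since $E$ is constant on $M$, formula (2) would predict $x^k\approx\zeta(\kappa\eta^2k)$. The next definition lets us test this prediction.

**Definition 3.1 (Strength of the regularization).** A family of runs indexed by $\eta\to0$ *follows $\zeta$ on $[0,T]$ with strength in $[\theta',\theta'']$* if there are nondecreasing sequences $S_k$ such that, uniformly in $k\le T/\eta^2$,
$$x^k=\zeta(S_k)+O(\eta),\qquad \theta'\eta^2k-o(1)\le S_k\le\theta''\eta^2k+o(1).$$

## 4 Implicit gradient regularization for heavy-ball momentum on the absolute loss

The path predicted by (2) turns out to be correct, but the strength is not. All proofs are in the appendix.

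**Theorem 4.1 (IGR at a kink).** *Fix $\beta\in[0,1)$ and $T>0$. Suppose that $\zeta$ exists on $[0,T+1]$ and that $x^0,x^{-1}=z_0+O(\eta)$.*

*(i) (GD+M) follows $\zeta$ on $[0,T]$ with strength in $[1/\kappa,\,1]$.*

*(ii) If $c(\zeta(s))\neq0$ for almost every $s$, the strength is in $[\theta_-(\beta),\theta_+(\beta)]$. These two numbers depend only on $\beta$. With an absolute constant $C$, they satisfy*
$$\theta_+(\beta)<1\ \text{ for }\beta>0,\qquad\quad \theta_+(\beta)\le C\kappa^{-1/3},\qquad\quad \lim_{\beta\to1}\kappa\,\theta_-(\beta)=\infty .$$

**Remark 4.1.** For $\beta=0$ the strength is exactly $1$, in agreement with (2). As $\beta\to1$, formula (2) predicts that it tends to infinity. By (ii) it tends to zero.

**Remark 4.2.** No initialization is excluded as exceptional. Runs that start at rest away from $M$ are also covered, provided the gradient flow reaches $M$ at $z_0$. Until its first sign change, such a run sees the smooth loss $\pm\varphi$ and stays $O(\eta)$-close to that flow. At the sign change it satisfies the hypothesis.

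**Remark 4.3.** The comparison is at equal $\eta$, as in Ghosh et al. At equal $h$, momentum still moves faster along $M$, because $\eta^2/\kappa=h^2/(1-\beta^2)$.

The condition on $c$ cannot be dropped.

**Theorem 4.2 (Coexisting strengths).** *Let $\beta\in(0,1)$, and suppose that $c=0$ on $M$ near $z_0$. For $n\ge1$ put*
$$\theta_n=\kappa-\frac{\kappa^2-1}{n}\cdot\frac{1-\beta^n}{1+\beta^n}.$$
*Whenever $\theta_n<1$, there are $T>0$ and initial states $x^0,x^{-1}=z_0+O(\eta)$ from which (GD+M) changes side every $n$ steps and follows $\zeta$ on $[0,T]$ with strength exactly $\theta_n$.*

**Remark 4.4.** The sequence $\theta_n$ increases from $\theta_1=1/\kappa$ to the smooth factor $\kappa$ as $n\to\infty$. The kink sustains the terms below $1$. For $\beta=0.9$ there are seven, from $0.053$ to $0.85$, while $\kappa=19$.

As $\beta\to1$ with $n=O(\sqrt\kappa)$, we have $\theta_n=n^2/(3\kappa)+o(1)$. So about $\sqrt{3\kappa}$ strengths coexist, the lower bound in Theorem 4.1(i) is attained, and the upper bound is asymptotically attained.

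**Remark 4.5 (Mechanism).** Each crossing of the kink adds or removes some energy, depending on where the step lands. Strong regularization requires these contributions to add up. Whether they do depends on the arithmetic of a phase, which is conserved to leading order when $c=0$. When $c\ne0$, the phase drifts through all values. For at least half of these values, the contributions nearly cancel.

### 4.1 The 2D linear model

Ghosh et al. illustrate their theorem with the residual $w_1w_2-1$, up to scaling, and the squared loss. There, more momentum gives a more balanced minimizer. Replace the loss by $|w_1w_2-1|$. Then $a^2=w_1^2+w_2^2$ and $c=2/a^2>0$. Along $\zeta$, the imbalance $w_1^2-w_2^2$ decays like $e^{-s}$.

As $\eta\to0$, GD therefore halves the imbalance in about $(\log2)/\eta^2$ steps. Formula (2) suggests that (GD+M) needs $\kappa$ times fewer. By Theorem 4.1, it needs more steps for every $\beta>0$, and at least $\kappa^{1/3}/C$ times as many.

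## 5 Implicit regularization in SGD with momentum on nonsmooth losses

For many samples and random mini-batches we do not identify the path, but we can bound the regularizer. Let $m_k=(x^k-x^{k+1})/\eta$.

Take the stochastic regularizer of Ghosh et al. (2023, Theorem 5.1), normalize it as in (2), and evaluate each gradient at the iterate where it was computed. Up to end effects, its sum over a run is $\frac\eta4\,\kappa\sum_k\|m_k\|^2$. Without momentum this is $\frac\eta4\sum_k\|g_k\|^2$.

**Theorem 5.1.** *Let $E$ be bounded below, and let $E+\frac\rho2\|\cdot\|^2$ be convex, with $\rho\ge0$, on an open convex set containing the iterates. Suppose that $x^{-1}=x^0$ and that the $g_k$ are square integrable, with $\mathbb E[g_k\mid g_0,\dots,g_{k-1}]\in\partial E(x^k)$. Then*
$$(\kappa-b\rho\eta)\sum_{k<n}\mathbb E\|m_k\|^2\le\sum_{k<n}\mathbb E\|g_k\|^2+(\kappa-1)\,\frac{E(x^0)-\mathbb E\,E(x^{n-1})}{\eta}.$$

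**Remark 5.1.** On bounded sets, the hypothesis covers every smooth network with a convex loss, including the absolute and hinge losses. During smooth full-batch descent the loss falls by about $\eta\sum\|g_k\|^2$, and the right side reproduces the factor $\kappa$. Once the loss stops falling, the last term stops growing. Gradients that persist because of kinks or independent sampling noise are thus not amplified.

**Remark 5.2.** The bound controls the motion of the weights. Suppose that a rescaling symmetry gives $\langle g_k,Jx^k\rangle=0$ for a symmetric matrix $J$, as in deep linear networks. Then the layer imbalance $\Delta_k=\langle x^k,Jx^k\rangle$ satisfies
$$|\Delta_n-\Delta_0|\le\|J\|\,\eta^2\kappa\sum_{k<n}\|m_k\|^2 .$$

## 6 Conclusion

Momentum amplifies IGR while the loss is decreasing. On the absolute loss the regularizer keeps acting after the sample is fitted, and in that phase momentum weakens it. In the nondegenerate case the strength is of neither order $\kappa$, nor $1$, nor $1/\kappa$.

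## References

- M. Arnold and V. Zharnitsky. Pinball dynamics: unlimited energy growth in switching Hamiltonian systems. *Comm. Math. Phys.*, 2015.
- S. Arora, Z. Li and A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. *ICML*, 2022.
- D. Barrett and B. Dherin. Implicit gradient regularization. *ICLR*, 2021.
- M. Cattaneo and B. Shigida. Modified loss of momentum gradient descent: fine-grained analysis. arXiv:2509.08483, 2025.
- J. Cohen, S. Kaur, Y. Li, Z. Kolter and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.
- A. Defazio. Momentum via primal averaging. arXiv:2010.00406, 2020.
- A. Ghosh, H. Lyu, X. Zhang and R. Wang. Implicit regularization in heavy-ball momentum accelerated stochastic gradient descent. *ICLR*, 2023.
- B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
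- C. S. Güntürk and N. Thao. Ergodic dynamics in sigma-delta quantization: tiling invariant sets and spectral analysis of error. *Adv. Appl. Math.*, 2005.
- N. Kovachki and A. Stuart. Continuous time analysis of momentum methods. *JMLR*, 2021.
- L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
- B. Lyu, X. Zhang, F. Zheng, H. Wang, Z. Wang and Z. Zhu. Heavy-ball momentum method in continuous time and discretization error analysis. *NeurIPS*, 2025.
- V. Mai and M. Johansson. Convergence of a stochastic gradient method with momentum for non-smooth non-convex optimization. *ICML*, 2020.
- W. Veech. Finite group extensions of irrational rotations. *Israel J. Math.*, 1975.
- R. Wang, S. Malladi, T. Wang, K. Lyu and Z. Li. The marginal value of momentum for small learning rate SGD. *ICLR*, 2024.

# Appendix

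Section A proves Theorem 4.1 in three stages:

- Lemma A.1 reduces the motion across $M$ to a perturbed scalar recursion.
- Lemmas A.2 and A.3 express the strength through stationary solutions of the unperturbed recursion.
- Lemmas A.4 and A.5 bound these solutions as $\beta\to1$.

Sections B and C prove Theorems 4.2 and 5.1. Section D states what remains open.

## A Proof of Theorem 4.1

### A.1 Reduction to a scalar recursion

In Sections A.1–A.3, constants may depend on everything except $\eta$ and $k$.

Let $\pi$ be the nearest-point projection onto $M$, and let $d$ be the distance to $M$, with the sign of $\varphi$. Choose a compact neighbourhood $U$ of $\zeta([0,T+1])$ near which $\pi$ and $d$ are $C^3$, $\nabla\varphi\ne0$, and $|d|\asymp|\varphi|$. Define
$$z_k=\pi(x^k),\quad y_k=\frac{d(x^k)}{\eta\,a(z_k)},\quad u_k=\frac{y_k-\beta y_{k-1}}{1-\beta},\quad S_k=2\eta^2\sum_{j<k}|y_j|,\quad e_k=\eta^2+\eta\beta^k .$$
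We stop the run when $x^k\notin U$, $S_k>T+\frac12$, or $k>T/\eta^2$. Section A.3 shows that only the last case occurs.

**Lemma A.1.** *Up to the stopping time, $y_k$ and $u_k$ are bounded, $x^k=\zeta(S_k)+O(\eta)$, and*
$$u_{k+1}=u_k-\sigma_k-\eta\,c(z_k)|y_k|+O(e_k). \tag{3}$$

*Proof.* The steps are
$$v_k=x^{k+1}-x^k=\beta^{k+1}v_{-1}-h\sum_{j=0}^k\beta^j\sigma_{k-j}\nabla\varphi(x^{k-j})=O(\eta). \tag{4}$$
If the last $L$ signs agree, then (4) gives
$$\sigma_k\big(\varphi(x^{k+1})-\varphi(x^k)\big)=-\eta\|\nabla\varphi(x^k)\|^2+O(\beta^L\eta+\eta^2).$$
This is negative for a large fixed $L$ and small $\eta$. Also $\varphi(x^k)=O(\eta)$ initially and at each sign change. Hence $\varphi(x^k)=O(\eta)$ throughout, so $y_k$ and $u_k$ are bounded.

It follows that $\nabla\varphi(x^{k-j})=\nabla\varphi(z_k)+O((j+1)\eta)$. By (4), both $v_k$ and $v_{k-1}$ are then multiples of $N(z_k)$ up to $O(e_k)$. Each map $\Psi\in\{\pi,d\}$ is affine along normal lines, so $D^2\Psi(x^k)[N(z_k),N(z_k)]=0$. Write $\Psi_k=\Psi(x^k)$. Taylor expansion at $x^k$ gives
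$$\Psi_{k+1}-\Psi_k-\beta(\Psi_k-\Psi_{k-1})=-h\,D\Psi(x^k)g_k+O(\eta e_k). \tag{5}$$

With all coefficients evaluated at $z_k$,
$$g_k=\sigma_kaN+|d_k|\,\nabla^2\varphi\,N+O(\eta^2),\qquad \nabla^2\varphi\,N=\nabla_Ma+cN .$$
Moreover $\nabla d(x^k)=N$ and $D\pi(x^k)N=0$, and $D\pi(x^k)$ is the tangential projection up to $O(\eta)$. In particular $z_{k\pm1}-z_k=O(e_k)$. Taking $\Psi=d$ in (5) and dividing by $h\,a(z_k)$ yields (3).

Now take $\Psi=\pi$ and put $\hat z_k=z_k+b(z_k-z_{k-1})$. Then (5) becomes
$$\hat z_{k+1}=\hat z_k-(S_{k+1}-S_k)\,\tfrac14\nabla_Ma^2(z_k)+O(\eta e_k).$$
Since $\hat z_k-z_k=O(e_k)$, this is an Euler scheme for $\zeta$ with steps $O(\eta^2)$ and total perturbation $O(\eta)$. Gronwall's inequality gives $x^k=\zeta(S_k)+O(\eta)$. ∎

### A.2 The unperturbed recursion

An *orbit* is a bounded two-sided sequence satisfying
$$u_{k+1}=u_k-\sigma_k,\qquad y_{k+1}=\beta y_k+(1-\beta)u_{k+1},\qquad \sigma_k=\pm1,\qquad \sigma_ky_k\ge0. \tag{6}$$
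Its *phase* $\alpha=u_k\bmod1$ does not depend on $k$. With $\mu_k=y_k-y_{k+1}$, we have
$$\mu_k=\beta\mu_{k-1}+(1-\beta)\sigma_k,\qquad u_k=y_k-b\mu_{k-1}. \tag{7}$$

Thus $|\mu_k|\le1$, and $|y_k|\le1$ at a sign change. If $\beta^L\le\frac14$, then $\sigma_k\mu_k\ge\frac12$ after $L$ equal signs. Hence every orbit changes sign infinitely often in both time directions, and $|y_k|\le L+1$. For fixed $\beta$, the orbits therefore form a compact shift-invariant set in the product topology.

A *stationary solution of phase $\alpha$* is a shift-invariant probability measure on the orbits of phase $\alpha$. One exists for each $\alpha$, by averaging along a forward solution of (6). Its *strength* is $\theta=2\,\mathbb E|y_0|$.

Let $\theta_{\min}(\alpha)$ and $\theta_{\max}(\alpha)$ be the extreme strengths at phase $\alpha$. By compactness they are attained, and they are semicontinuous in $\alpha$. Define
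$$\frac1{\theta_-(\beta)}=\int_0^1\frac{d\alpha}{\theta_{\min}(\alpha)},\qquad \frac1{\theta_+(\beta)}=\int_0^1\frac{d\alpha}{\theta_{\max}(\alpha)}. \tag{8}$$

**Lemma A.2.** *Every stationary solution satisfies*
$$\theta=\kappa\,\mathbb E\mu_0^2=1-4b\,\mathbb E\big[|y_{-1}|\,\mathbf 1\{\sigma_0\ne\sigma_{-1}\}\big], \tag{9}$$
*and $1/\kappa\le\theta\le1$. If $\beta>0$, then $\theta_+(\beta)<1$.*

*Proof.* Squaring the first equation of (6) and using stationarity gives $\mathbb E\sigma_0u_0=\frac12$. By (7),
$$\theta=1+2b\,\mathbb E\sigma_0\mu_{-1}.$$
Squaring the recursion for $\mu$ shows that the right side equals $\kappa\,\mathbb E\mu_0^2$. Next,
$$\sigma_0\mu_{-1}=|y_{-1}|-|y_0|-2|y_{-1}|\mathbf 1\{\sigma_0\ne\sigma_{-1}\}.$$
This proves (9), and hence $\theta\le1$. By (7) we also have $1=\|\sigma_0\|_{L^2}\le\kappa\|\mu_0\|_{L^2}$, so $\theta\ge1/\kappa$.

Suppose that $\beta>0$ and $\theta=1$. Then almost surely $y$ vanishes just before every sign change. Two zeros $y_k=y_{k+n}=0$ force $\sum_{j=0}^{n-1}\beta^ju_{k+n-j}=0$. Since every $u_i$ lies in $\alpha+\mathbb Z$, this confines $\alpha$ to a countable set. Hence $\theta_{\max}<1$ almost everywhere, and $\theta_+<1$. ∎

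### A.3 Averaging over the phase

**Lemma A.3.** *Fix $K,\delta>0$. Let $\bar\theta$ be the mean of $2|y_k|$ over a window of $\lfloor K/\eta\rfloor$ consecutive steps before the stopping time. Uniformly over such windows,*
$$1/\kappa-o(1)\le\bar\theta\le1+o(1).$$
*If $|c(z_k)|\ge\delta$ at the start of the window, then also*
$$\theta_--\frac2{\delta K}-o(1)\le\bar\theta\le\theta_++\frac2{\delta K}+o(1).$$

*Proof.* Take any sequence of windows with $\eta\to0$. It suffices to prove the bounds along a subsequence.

Let $k_0$ be the start of the window and put $t=\eta(k-k_0)$. Across the window $z_k$ moves by $O(\eta)$, so we may assume that $c(z_k)\to c_*$ uniformly. Put $\alpha_k=u_k+\sum_{k_0\le j<k}\sigma_j$, so that $\alpha_k\equiv u_k\pmod 1$. By (3), we may assume that $\alpha_k$ converges uniformly to a Lipschitz function $\alpha(t)$ on $[0,K]$.

For each $k$ in the window, place mass $\eta$ on the pair consisting of $t$ and the sequence $(y,u,\sigma)$ shifted by $k$. Extend the sequence boundedly outside the window. These measures live on a compact space, so a subsequence converges to a measure $dt\,\nu_t$.

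Summation by parts against smooth functions of $t$ shows that $\nu_t$ is shift invariant for almost every $t$. The conditions (6) are closed and hold up to $O(\eta)$. Hence $\nu_t$ is a stationary solution of phase $\alpha(t)$. Call its strength $\theta(t)$. Then
$$\bar\theta\to\theta_*:=\frac1K\int_0^K\theta(t)\,dt,\qquad \alpha'(t)=-\tfrac12c_*\theta(t),$$
where the second identity comes from (3). Lemma A.2 gives the first claim.

If $|c_*|\ge\delta$, then $\alpha$ is monotone and bi-Lipschitz. It sweeps an interval of length $\Lambda=|c_*|K\theta_*/2$. Changing variables gives $|c_*|K/2=\int d\alpha/\theta$ over that interval. By (8),
$$\frac{\Lambda-1}{\theta_+}\le\frac{|c_*|K}2\le\frac{\Lambda+1}{\theta_-},$$
which is the second claim. ∎

Summing over windows gives $\eta^2k/\kappa-o(1)\le S_k\le\eta^2k+o(1)$ up to the stopping time. Together with Lemma A.1, this shows that for small $\eta$ the run is not stopped before step $T/\eta^2$. Part (i) follows.

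For (ii), consider the windows that start with $|c(z_k)|<\delta$. For small $\eta$, their values of $S_k$ lie in
$$B_\delta=\{s\in[0,T+1]:|c(\zeta(s))|\le2\delta\}.$$
Each such window has $\bar\theta\ge1/(2\kappa)$, so together they contain at most $2\kappa|B_\delta|/\eta^2$ steps. By hypothesis, $|B_\delta|\to0$ as $\delta\to0$. Let $\eta\to0$, then $K\to\infty$, then $\delta\to0$. This shows that the strength lies in $[\theta_-,\theta_+]$.

It remains to estimate $\theta_\pm$ as $\beta\to1$.

### A.4 The upper bound

**Lemma A.4.** *There is an absolute constant $C$ such that, for every $\beta$, we have $\theta_{\max}(\alpha)\le C\kappa^{-1/3}$ on a set of phases of measure at least $\frac12$.*

By (8), this gives $\theta_+\le2C\kappa^{-1/3}$.

*Proof.* All constants here are absolute. Since $\theta\le1$, we may assume that $\gamma=-\log\beta$ is small. Then $\kappa\asymp1/\gamma$. Write $\|\cdot\|_{\mathbb T}$ for the distance to $\mathbb Z$.

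*Step 1: an exact relation between crossings.* Fix an orbit. Let $k_j$ be the successive indices with $\sigma_{k_j}\ne\sigma_{k_j-1}$, labelled so that $\sigma_{k_j}=(-1)^j$. Put
$$r_j=(-1)^ju_{k_j},\qquad A_j=|\mu_{k_j-1}| .$$
Then $r_j\equiv(-1)^j\alpha\pmod 1$ and $k_{j+1}-k_j=r_j+r_{j+1}$.

By (6), $|y_{k_j}|\le(1-\beta)r_j$. So we can write $|y_{k_j}|=(1-\beta)r_j(\frac12-\psi_j)$ with $|\psi_j|\le\frac12$. By (7),
$$A_j=\frac{r_j-|y_{k_j}|}{b}=r_j\big(\sinh\gamma+2\psi_j(\cosh\gamma-1)\big)=\gamma r_j\big(1+\gamma\psi_j+O(\gamma^2)\big). \tag{10}$$
Between crossings, $1-(-1)^j\mu_k$ is multiplied by $\beta$ at each step. Hence $1-A_{j+1}=\beta^{r_j+r_{j+1}}(1+A_j)$, that is,
$$-\log(1-A_{j+1})-\gamma r_{j+1}=\gamma r_j-\log(1+A_j). \tag{11}$$

*Step 2: expansion.* By (10), $|A_j-\gamma r_j|\le\gamma A_j$. So (11) implies
$$\tfrac12A_{j+1}^2+\tfrac13A_{j+1}^3\le\tfrac12A_j^2+\gamma(A_j+A_{j+1}).$$
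Letting $A_{j+1}$ approach its supremum gives $\sup_j A_j^2\le6\gamma$. Thus $R=\sup_j r_j$ satisfies $\gamma R^2\le C$. If $R\ge1$, inserting (10) into (11) gives
$$(r_{j+1}+\psi_{j+1})^2-(r_j-\psi_j)^2=\psi_{j+1}^2-\psi_j^2-\tfrac23\gamma(r_j^3+r_{j+1}^3)+O(\gamma R^2). \tag{12}$$

*Step 3: good phases.* Put $\omega=4\alpha$ and $Q=\lceil\gamma^{-1/3}\rceil$. Call $\alpha$ *good* if both of the following hold:

- (a) $\sum_{l\ge1}l^{-2}\|l\omega\|_{\mathbb T}^{-1}\le C_1$.
- (b) $|\omega-i/q|\le q^{-2}$ for some reduced fraction $i/q$ with $Q/8<q\le Q$.

The $\frac23$ power of the sum in (a) is at most $\sum_l l^{-4/3}\|l\omega\|_{\mathbb T}^{-2/3}$, which is integrable in $\alpha$. So, for a suitable $C_1$, condition (a) fails on a set of measure at most $\frac14$.

By Dirichlet's theorem there is a reduced fraction with $q\le Q$ and $|\omega-i/q|\le1/(qQ)$. Each $q$ accounts for measure at most $2/Q$, so (b) also fails on a set of measure at most $\frac14$.

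We claim that $R\le C_2q$ for good $\alpha$, with $C_2$ a large constant. The sequence $\mu_k$ is monotone between crossings, so the claim gives $|\mu_k|\le\sup_j A_j\le C\gamma^{2/3}$. Then $\theta\le C\gamma^{1/3}$ by (9), as required.

*Step 4: the $\psi_j$ follow a rotation.* Suppose that $R>C_2q$. Relabel the crossings so that $r_{2q}>R-1$. If parity requires it, negate the orbit, which preserves goodness.

By (12), $|r_{j+1}^2-r_j^2|\le CR$. For large $C_2$, it follows that $r_j\ge R/2$ for $0\le j\le2q$, and that consecutive $r_j$ in this range differ by $O(1)$. Also $R^{-2}\le\gamma R$. Dividing (12) by $r_{j+1}+\psi_{j+1}+r_j-\psi_j=2r_j+O(1)$ gives
$$r_{j+1}-r_j+\psi_j+\psi_{j+1}=\frac{\psi_{j+1}^2-\psi_j^2}{2r_j}-\tfrac23\gamma r_j^2+O(\gamma R). \tag{13}$$
Subtract two consecutive instances of (13), and use $r_{j+2}-2r_{j+1}+r_j\equiv(-1)^j\omega\pmod 1$. This gives
$$\psi_{j+2}\equiv\psi_j-(-1)^j\omega+\frac{\psi_{j+2}^2-2\psi_{j+1}^2+\psi_j^2}{2r_j}+O(\gamma R)\pmod1. \tag{14}$$

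Define exact rotation orbits by $\bar\psi_0=\psi_0$, $\bar\psi_1=\psi_1$ and $\bar\psi_{j+2}=\bar\psi_j-(-1)^j\omega$. Put
$$\varepsilon=\max_{0\le j\le2q}\|\psi_j-\bar\psi_j\|_{\mathbb T}.$$
The function $B(\psi)=\|\psi\|_{\mathbb T}^2-\frac1{12}$ is $1$-Lipschitz, has mean zero, and has Fourier coefficients $O(l^{-2})$. By (a), the partial sums of $B(\bar\psi_j)$ over either parity class are $O(1)$. The partial sums of $B(\psi_j)$ are therefore $O(1+q\varepsilon)$.

The numerator in (14) equals $B(\psi_{j+2})-2B(\psi_{j+1})+B(\psi_j)$. The weights $1/r_j$ have size and total variation $O(1/R)$. Summing (14) by parts over a parity class gives
$$\varepsilon\le C\,\frac{1+q\varepsilon}{R}+Cq\gamma R .$$
For large $C_2$, this implies $\varepsilon\le C(1/R+q\gamma R)$.

*Step 5: cancellation.* By (b), the $q$ values $\psi_j$ of either parity with $0\le j<2q$ lie within $\varepsilon+1/q$ of the $q$ distinct points of an equally spaced grid on the circle. Represent the grid in $[-\frac12,\frac12)$. Its points sum to $O(1)$, and only $O(1+q\varepsilon)$ of them lie within $\varepsilon+1/q$ of $\pm\frac12$. Hence
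$$\Big|\sum_{j=0}^{2q-1}\psi_j\Big|\le C(1+q\varepsilon).$$
Summing (13) over $0\le j<2q$ now gives
$$r_{2q}-r_0\le C(1+q^2\gamma R)-\tfrac13q\gamma R^2 .$$
We have $q\gamma R^2\ge C_2\,q^2\gamma R\ge C_2^2/512$. For large $C_2$ the right side is therefore at most $-2$, so $r_0>R$. This contradiction proves the claim. ∎

### A.5 The lower bound

**Lemma A.5.** *For every irrational $\alpha\in(0,1)$, $\kappa\,\theta_{\min}(\alpha)\to\infty$ as $\beta\to1$.*

Since $\kappa\theta_{\min}\ge1$, dominated convergence in (8) then gives $\kappa\theta_-\to\infty$. This completes the proof of Theorem 4.1.

*Proof.* *Step 1: the frictionless limit.* Suppose that $\kappa\theta$ stays bounded along stationary solutions of phase $\alpha$ with $\beta\to1$. Put $Y_k=y_k/(1-\beta)$. Then $\mathbb E|Y_0|\le\kappa\theta/2$ and $u_{k+1}=Y_{k+1}-\beta Y_k$, so the laws are tight. Any limit is stationary and satisfies
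$$u_{k+1}=u_k-\sigma_k,\qquad Y_{k+1}=Y_k+u_{k+1},\qquad \sigma_kY_k\ge0,\qquad u_k\in\alpha+\mathbb Z .$$

Write $Y=\xi+i$ and $u=\alpha+j$, with $\xi\in[0,1)$ and $(i,j)\in\mathbb Z^2$. The variable $\xi$ rotates by $\alpha$, so it is uniformly distributed. Almost surely, then, $\sigma=\sigma(i)$, where $\sigma(i)=1$ for $i\ge0$ and $\sigma(i)=-1$ otherwise. The pair $(i,j)$ is moved by one of two permutations of $\mathbb Z^2$:
$$P_e(i,j)=\big(i+j-\sigma(i)+e,\ j-\sigma(i)\big),\qquad e=e(\xi)=\mathbf 1\{\xi\ge1-\alpha\}.$$
The composition $P_1P_0^{-1}$ is the shift $(i,j)\mapsto(i+1,j)$. So no nonempty finite set is preserved by both $P_0$ and $P_1$.

The dynamics is a bijection that preserves the product of Lebesgue measure and counting measure. Since $\xi$ is uniform, the stationary law has a density with respect to this product, and that density is invariant. Some superlevel set of the density has finite positive measure. Its fibres $F(\xi)\subset\mathbb Z^2$ are almost everywhere finite and satisfy
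$$F(\xi+\alpha)=P_{e(\xi)}F(\xi). \tag{15}$$
By ergodicity of the rotation, they are almost everywhere nonempty. We show that one of them is preserved by both $P_0$ and $P_1$.

*Step 2: Euclid's algorithm.* Use the coordinate $t=\xi-(1-\alpha)$. On the circle, $e$ is discontinuous only at $t=0$ and $t=\alpha$. The rotation acts on $I=[-\ell_1,\ell_2)$, with $(\ell_1,\ell_2)=(1-\alpha,\alpha)$, by
$$t\mapsto t+\ell_2\ \text{ on }[-\ell_1,0),\qquad t\mapsto t-\ell_1\ \text{ on }[0,\ell_2).$$
The two pieces carry the permutations $(P,P')=(P_0,P_1)$.

If $\ell_1>\ell_2$, the first-return map to $[-(\ell_1-\ell_2),\ell_2)$ has the same form, with permutations $(P,PP')$. If $\ell_2>\ell_1$, the same holds for $[-\ell_1,\ell_2-\ell_1)$, with $(P'P,P')$. Iterating gives arcs $I$ that shrink to $0$. At every stage the two permutations generate the same group as $P_0$ and $P_1$. At infinitely many stages $\frac12\le\ell_1/\ell_2\le2$, and we keep only these.

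Let $n_1,n_2$ be the return times of the two pieces, and put $H=n_1+n_2$. The images of the pieces before their return partition the circle into arcs of lengths $\ell_1$ and $\ell_2$. The left endpoints of these arcs are the points $k\alpha$ with $0\le k<H$. Consequently:

- $H|I|\ge1$.
- These points are at least $|I|/3$ apart.
- The interior of $I$ contains no $k\alpha$ with $1\le k<H$.

*Step 3: $F$ is almost constant on $I$.* For an arc $I'$, let $D(I')$ be the probability that $F$ differs at two independent uniform points of $I'$. For $1\le k\le H-2$, the interior of $I-k\alpha$ contains neither $0$ nor $\alpha$, so $e$ is constant there. By (15), $D(I-k\alpha)=D(I)$ for $0\le k\le H-2$. These arcs cover almost every point at most three times, so
$$(H-1)\,|I|\,D(I)\le6\sup_{|s|\le|I|}\operatorname{Leb}\{t:F(t+s)\ne F(t)\}.$$
The right side tends to zero with $|I|$, because $F$ is measurable and takes countably many values. Hence $D(I)\to0$.

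At a late stage, $F$ therefore equals a single nonempty finite set $F_0$ on more than $\frac9{10}$ of $I$. Each piece fills at least a third of $I$, and the return map preserves length. So each piece contains a set of positive measure on which $F=F_0$ both before and after the return. Thus $PF_0=P'F_0=F_0$. It follows that $P_0F_0=P_1F_0=F_0$, which contradicts Step 1. ∎

## B Proof of Theorem 4.2

Put $t_n=\frac{1-\beta^n}{1+\beta^n}=\tanh\frac{n\gamma}2$, where $\gamma=-\log\beta$. Then $t_n\le nt_1=n/\kappa$. For $0\le k<n$, define
$$\bar\sigma_k=1,\qquad \bar\mu_k=1-\frac{2\beta^{k+1}}{1+\beta^n},\qquad \bar y_0=\frac{n-(\kappa-1)t_n}2,\qquad \bar y_{k+1}=\bar y_k-\bar\mu_k .$$
Summing gives $\bar y_n=-\bar y_0$. Extend all three sequences so that a shift by $n$ changes their sign. Since $\bar\mu_{n-1}=t_n$, the recursion for $\mu$ in (7) holds for every $k$.

On $0\le k<n$ the sequence $\bar y_k$ is concave. Its end values satisfy
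$$\bar y_0>0,\qquad \bar y_{n-1}=\frac{(\kappa+1)t_n-n}2=\frac{n(1-\theta_n)}{4b}.$$
So if $\theta_n<1$, this is a periodic orbit of (6) that never touches zero. By (9), its strength is $1-4b\bar y_{n-1}/n=\theta_n$.

Start (GD+M) from $x^k=z_0+\eta\,a(z_0)\,\bar y_k\,N(z_0)$ for $k=-1,0$, and put $f_k=y_k-\bar y_k$. While the signs agree with $\bar\sigma$, equation (3) with $c=0$ gives
$$f_{k+1}-f_k=\beta(f_k-f_{k-1})+O(e_k).$$
Hence $\sum_{j<k}|f_{j+1}-f_j|\le C(\eta+\eta^2k)$. For small $T$ and $\eta$, this stays below $\min_j|\bar y_j|$ for all $k\le T/\eta^2$. By induction, the signs agree throughout.

Therefore $|y_k|=|\bar y_k|+\bar\sigma_kf_k$. Summation by parts gives $\sum_{j<k}\bar\sigma_jf_j=O(1)$, so $S_k=\theta_n\eta^2k+O(\eta^2)$. Lemma A.1 finishes the proof. ∎

## C Proofs of Theorem 5.1 and Remark 5.2

We have $m_k=\beta m_{k-1}+(1-\beta)g_k$ and $m_{-1}=0$. Square this recursion, sum over $k<n$, and divide by $(1-\beta)^2$. This gives
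$$\kappa\sum_{k<n}\|m_k\|^2\le\sum_{k<n}\|g_k\|^2+2b\sum_{k=1}^{n-1}\langle g_k,m_{k-1}\rangle .$$
After taking expectations, $g_k$ in the last sum may be replaced by its conditional mean $\bar g_k\in\partial E(x^k)$. Since $x^{k-1}=x^k+\eta m_{k-1}$, weak convexity gives
$$\eta\langle\bar g_k,m_{k-1}\rangle\le E(x^{k-1})-E(x^k)+\tfrac12\rho\eta^2\|m_{k-1}\|^2 .$$
Summing and using $2b=\kappa-1$ proves the theorem.

For Remark 5.2, the identity $\langle g_k,Jx^k\rangle=0$ and (1) give
$$\Delta_{k+1}-\Delta_k=\beta(\Delta_k-\Delta_{k-1})+\eta^2\big(\langle m_k,Jm_k\rangle+\beta\langle m_{k-1},Jm_{k-1}\rangle\big).$$
Taking absolute values and summing yields
$$(1-\beta)\sum_{k<n}|\Delta_{k+1}-\Delta_k|\le(1+\beta)\|J\|\,\eta^2\sum_{k<n}\|m_k\|^2 .\qquad∎$$

## D Future directions

Theorem 4.1 does not determine the exact order of the strength. If it is a power $\kappa^{-s+o(1)}$, then $\frac13\le s\le1$. The constant $C$ is not optimized, and the limit $\eta\to0$ is taken before $\beta\to1$.

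The proof uses a single residual and equal slopes on the two sides of the kink. For unequal slopes or several interacting kinks, Theorem 5.1 still applies whenever the loss is weakly convex. Whether the strength also tends to zero in those settings is open.
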